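# One Dimension Count Is Enough: A Short Proof of the Five-Day Gap in Calibrated Forecast Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose several experts are exactly calibrated against some binary outcome sequence. Somu showed that, with three experts and five days, relaxing integer outcome counts to real ones can lower the guaranteed number of correct classifications from five to three. He also showed that no five-day instance loses more, and that the relaxation is exact with at most two experts or at most four days. We give a shorter, self-contained proof of all these statements. One count of equations and unknowns replaces the separate arguments for one expert, two experts, and four days. It also proves more: the relaxation is exact at every horizon if at most four distinct forecast profiles occur. As a by-product, every five-day instance with a gap contains Somu's example, up to symmetry.

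## 1 Integer counts and their relaxation

On each of $T\ge1$ days, each of $n\ge1$ experts reports a number in $[0,1]$ about a binary outcome. The *profile* of a day is its vector $s=(s_1,\dots,s_n)$ of reports. Let $S$ be the set of profiles that occur, and let $N_s\ge1$ be the number of days with profile $s$. Thus $|S|\le T$.

For a report $p$ used by expert $i$, the *bin* $(i,p)$ is the set $\{s\in S:s_i=p\}$. The bins of each expert partition $S$. If $k_s$ counts the positive outcomes on days with profile $s$, exact calibration is the system

$$\sum_{s:\,s_i=p}k_s=p\sum_{s:\,s_i=p}N_s\qquad\text{for every bin }(i,p).\tag{1}$$

Abbreviate it as $Ak=b$, and put

$$P=\{k\in\mathbb R^S: Ak=b,\ 0\le k_s\le N_s\},\qquad Z=P\cap\mathbb Z^S .$$

The points of $Z$ are exactly the count vectors of calibrated binary sequences. As in [1], **we assume throughout that $Z\neq\emptyset$**. In particular, every bin total $b_{ip}$ is an integer.

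Take a finite action set and a real payoff $u(a,y)$, extended to mixed actions by expectation. A rule $x$ chooses a mixed action $x_s$ for each profile and earns

$$F(x,k)=\sum_{s\in S}\big[(N_s-k_s)\,u(x_s,0)+k_s\,u(x_s,1)\big].$$

We compare

$$V_{\rm fin}=\max_x\min_{k\in Z}F(x,k)\qquad\text{and}\qquad V_{\rm mean}=\max_x\min_{k\in P}F(x,k).$$

The inclusion $Z\subseteq P$ gives $V_{\rm mean}\le V_{\rm fin}$. The *classification payoff* is $u(a,y)=\mathbf 1\{a=y\}$, with actions $0$ and $1$.

Both values come from Guo, Li, and Mu [2, equations (3) and (7)]. Somu [1] showed that they can differ, and that the least numbers of experts and days for which this happens are three and five. His result consists of an example, its extremality, and two exactness theorems [1, Theorems 1, 3, 4 and Proposition 2]. Theorems 1 and 2 below contain all four statements. The only facts we import are that a polytope is the convex hull of its vertices, and that a homogeneous linear system with more unknowns than equations has a nonzero solution.

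## 2 The five-day example

In Table 1, each profile occurs on one day.

| Profile | Expert 1 | Expert 2 | Expert 3 |
|:-:|:-:|:-:|:-:|
| A | 1/2 | 1/2 | 1/2 |
| B | 1/2 | 1/3 | 1/3 |
| C | 1/3 | 1/2 | 1/3 |
| D | 1/3 | 1/3 | 1/2 |
| E | 1/3 | 1/3 | 1/3 |

*Table 1: The forecasts of [1].*

**Theorem 1.** *For the classification payoff, every exactly calibrated instance with $T=5$ and $Z\ne\emptyset$ satisfies*

$$3\le V_{\rm mean}\le V_{\rm fin}\le5.\tag{2}$$

*Table 1 has $V_{\rm mean}=3$ and $V_{\rm fin}=5$, so it attains the largest possible five-day gap.*

*Proof.* Adding the equations of one expert fixes $\sum_sk_s$ at an integer $K$. The two constant rules score $K$ and $5-K$, and one of these is at least $3$. No rule scores more than $5$. This gives (2).

For Table 1, system (1) is equivalent to

$$k_A+k_B=k_A+k_C=k_A+k_D=1,\qquad \sum_sk_s=2.$$

If $k_A=0$, then B, C, D already supply three positive outcomes. Hence $Z=\{(1,0,0,0,1)\}$, and the rule that predicts this vector scores $5$. The point $(\frac12,\frac12,\frac12,\frac12,0)$ lies in $P$, and against it no rule scores more than $4\cdot\frac12+1=3$. $\square$

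## 3 Why three experts and five profiles are needed

**Theorem 2 (Exactness).** *Assume exact calibration and $Z\ne\emptyset$. If $n\le2$ or $|S|\le4$, and in particular if $T\le4$, then $P=\operatorname{conv}(Z)$. In these cases $V_{\rm fin}=V_{\rm mean}$ for every finite action set and every payoff.*

*Proof.* Suppose $k$ is a nonintegral vertex of $P$. We show that $n\ge3$ and $|S|\ge5$. Put $J=\{s:k_s\notin\mathbb Z\}$ and $m=|J|$. Then

$$\text{no nonzero }h\text{ supported on }J\text{ satisfies }Ah=0.\tag{3}$$

Indeed, $0<k_s<N_s$ on $J$, so such an $h$ would put both $k+\delta h$ and $k-\delta h$ in $P$ for small $\delta>0$.

Bin totals are integers, so a bin that meets $J$ contains at least two of its elements. Thus $m\ge2$, and each expert has at most $\lfloor m/2\rfloor$ bins meeting $J$. To impose $Ah=0$ on a vector supported on $J$, it suffices to impose $\sum_sh_s=0$ and, for each expert, the equations of all but one of those bins. By (3), there are at least as many equations as unknowns:

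$$m\le 1+n\big(\lfloor m/2\rfloor-1\big).\tag{4}$$

The right side is at most $m-1$ if $n\le2$, and it equals $1$ if $m\in\{2,3\}$. Hence $n\ge3$ and $m\ge4$. Moreover $J\ne S$, since otherwise $h=k-z$ with $z\in Z$ would violate (3). So $|S|\ge5$.

Under either hypothesis, then, all vertices of $P$ lie in $Z$, and $P=\operatorname{conv}(Z)$. The affine function $F(x,\cdot)$ therefore has the same minimum on $P$ and on $Z$. $\square$

This completes the proof of the main result of [1]. The argument also explains the number five. A nonintegral vertex needs four fractional coordinates, and the existence of a calibrated binary sequence forces one more coordinate that is integral.

## 4 The five-day example is forced

The fractional point used in Section 2 has $n=3$ and $m=4$, so it gives equality in (4). Examining the case $m=4$ recovers the whole table. Theorems 1 and 2 do not depend on this section.

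**Proposition 3 (Uniqueness).** *Assume exact calibration, $Z\ne\emptyset$, $T=5$, and $P\ne\operatorname{conv}(Z)$. After reordering the days and possibly replacing every report $p$ by $1-p$, some three experts report as in Table 1, and the classification values are $V_{\rm fin}=5$ and $V_{\rm mean}=3$. Hence the five-day classification gap is always $0$ or $2$.*

*Proof.* Take a nonintegral vertex $k$, with $J$ and $m$ as above. Since $4\le m<|S|\le5$, each day has its own profile and $J$ consists of four days. Call the other day E. Replacing $p$ by $1-p$ and $k_s$ by $1-k_s$ exchanges the two outcomes and preserves both classification values, so we may assume $k_E=0$.

Each expert either keeps $J$ in one bin or splits it into two pairs. Beyond $\sum_s h_s=0$, the first kind imposes no equation on a vector $h$ supported on $J$. The second kind imposes one, which depends only on the splitting. By (3), all three splittings of $J$ must occur. Any two coordinates of $k$ in $J$ therefore have an integer sum, necessarily $1$, and so all four equal $1/2$.

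Choose one expert for each splitting. Day E must share a bin with one of that expert's pairs, since otherwise two different bins would both carry the report $1/2$. The expert thus reports $1/3$ on those three days and $1/2$ on the other pair.

The three pairs with report $1/2$ come from different splittings, so any two of them intersect. Hence they form a triangle or have a common day. A calibrated binary sequence has exactly one positive outcome in each of these pairs, which rules out a triangle. Naming the common day A gives Table 1.

Any further experts only add constraints. The nonempty set $Z$ is therefore still $\{(1,0,0,0,1)\}$, and $V_{\rm fin}=5$. The point $k\in P$ gives $V_{\rm mean}\le3$, and (2) gives equality. $\square$

## 5 Context, comparison, and status

The example, its fractional point, and the use of constant rules are due to Somu [1]. Our proof of Theorem 1 only streamlines his, by omitting the parametrization of the real feasible set.

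The substantive simplification is in minimality. The proof in [1], the only earlier one we know, uses three perturbation arguments. One runs along an even cycle of a bipartite graph, for two experts. A second works inside a bin, for one expert. The third, for four days, works on a slice of a cube. Reaching that slice requires classifying the possible bins, lifting to one variable per day, and eliminating the days with reports $0$ or $1$. The conclusion must then be projected back to counts.

Inequality (4) and the observation $J\ne S$ replace all of these steps. They never use the numerical values of the reports, which is why the hypothesis $T\le4$ can be weakened to $|S|\le4$.

Counting equations at a vertex is a classical technique. For two experts, our count is the standard rank argument for the Birkhoff–von Neumann theorem and the assignment polytope; see Barvinok [3] and Lau, Ravi, and Singh [4]. We claim no novelty for that case on its own. The threshold of four fractional coordinates is also known for three-index axial transportation polytopes, from work of Kravtsov and Lukshin [5]. The four halves on A, B, C, D form the $2\times2\times2$ fractional vertex displayed by Linial and Luria [6, Section 3]. What this note adds is that the same count, combined with integer feasibility, settles the horizon bound for any number of experts. The four-profile strengthening and Proposition 3 come out of that argument.

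No proof here relies on computation or on a result of [1]. The extensions in [1] to calibration error and replication are separate results and are not treated. This note has not been peer reviewed.
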